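\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dxi}{\,\mathrm{d}\xi}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Deep Ritz Error Estimates for $p$-Dirichlet Problems\\ from Young's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

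\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-sided energy estimate on which Kaltenbach and Zeinhofer base their analysis of the Deep Ritz Method for $p$-Dirichlet problems. Its core consists of two quadratic identities and Young's inequality for two numbers. It treats all $p\in(1,\infty)$ at once and uses no second derivatives, no regularization and no auxiliary estimates for the natural distance. The resulting constants, $(p-1)/p^2$ and $2$, do not depend on the dimension. We then deduce the C\'ea type estimates, including those for the boundary penalty method and for parametric problems, and the error decay rates.
\end{abstract}

\section{Introduction}

This note concerns the energy formulation of the equation
\[
-\operatorname{div}(|\nabla u^*|^{p-2}\nabla u^*)=f\quad\text{in }\Omega,
\]
where $\Omega\subseteq\R^d$ is bounded and open and $p\in(1,\infty)$. The boundary conditions are described by a subspace $U$ of $W^{1,p}(\Omega)$, over which $u^*$ minimizes the $p$-Dirichlet energy
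\begin{equation}\label{eq:energy}
E(v)\coloneqq\frac1p\int_\Omega|\nabla v|^p\dx-\langle f,v\rangle .
\end{equation}
Errors are measured in the \emph{natural distance}
\begin{equation}\label{eq:natural}
\rho_F^2(v,w)\coloneqq\int_\Omega|F(\nabla v)-F(\nabla w)|^2\dx,
\qquad F(a)\coloneqq|a|^{\frac{p-2}{2}}a,\quad F(0)\coloneqq0 .
\end{equation}

\paragraph{The Deep Ritz Method}
The method of E and Yu \cite{EY18} minimizes $E$ over a set $M$ of neural networks. For parametric problems, the parameter becomes an additional input of the network and the energy is integrated over it. Since $M$ is not a linear space, the error has to be read off from the energy itself. Kaltenbach and Zeinhofer \cite[Theorem~8]{KZ22} show that this is possible: there is a constant $c(p)$, depending on $d$ and continuously on $p$, such that
\begin{equation}\label{eq:KZ}
c(p)^{-1}\rho_F^2(v,u^*)\le E(v)-E(u^*)\le c(p)\,\rho_F^2(v,u^*)\quad\text{for all }v\in U.
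\end{equation}
Their C\'ea type estimates and decay rates are built on \eqref{eq:KZ}. The continuity in $p$ is what allows them to treat the exponent as a parameter.

\subsection{Main Contribution and Related Work}

We prove \eqref{eq:KZ}, under the same hypotheses, in the form
\begin{equation}\label{eq:main}
\frac{1}{pp'}\,\rho_F^2(v,u^*)\le E(v)-E(u^*)\le2\,\rho_F^2(v,u^*),\qquad p'\coloneqq\frac{p}{p-1}.
\end{equation}
The whole argument is Lemma~\ref{lem:pointwise} and the proof of Theorem~\ref{thm:main} that follows it. Sections~\ref{sec:penalty}--\ref{sec:rates} contain only consequences.

The proof in \cite{KZ22}, which follows \cite[Lemma~16]{DK08}, has three stages.
\begin{enumerate}
\item The energy is regularized and expanded to second order, and the regularization is removed.
\item The Hessian of $\frac1p|\cdot|^p$, which is singular or degenerate at the origin for $p\ne2$, is integrated along the segment from $b$ to $a$. The result is compared with $(|a|+|b|)^{p-2}|a-b|^2$.
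\item That quantity is compared with $|F(a)-F(b)|^2$ by lemmas from \cite{DER07,DE08}, whose proofs must be revisited to see that the constants are continuous in $p$.
\end{enumerate}
It is known that the first stage can be avoided by writing the energy difference as an integral of Bregman divergences, and we do so too. See, e.g., \cite{Gaz26}, where these divergences are related to the natural distance in the more general setting of uniformly convex $N$-functions. The difficulty then lies in a point-wise equivalence, which is also known as a statement. The survey in \cite[Section~2.2]{BGP23} traces the comparison of the Bregman divergence with $(|a|+|b|)^{p-2}|a-b|^2$ to \cite{PTT08}. For the comparison with $|F(a)-F(b)|^2$ in $\R^d$ it refers to work of Huang, which we know only through that citation.

Our contribution is a direct algebraic proof of the point-wise equivalence, which replaces the second and third stages. We express everything through $F(a)$, $F(b)$ and two weighted geometric means of their lengths. Each bound then follows by completing a square. No intermediate quantity occurs, the cases $p<2$ and $p>2$ are not distinguished, and the dependence on $p$ is explicit.

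Both bounds have scalar predecessors. For non-negative numbers, the lower bound is Aldaz's refinement of the inequality between arithmetic and geometric means \cite{Ald08b}; see \cite{Ald08a} for a two-sided version. We borrow his use of the variance identity and observe that it works for vectors. For $d=1$, the constant $2$ for the symmetrized divergence is familiar from inequalities of Stroock--Varopoulos type, cf.\ \cite[(2.29)]{BGP23}. Describing the divergence by lengths and a cosine is a standard device, used for instance in \cite{Kin18}.

\section{Preliminaries}

\subsection{Notation and standard facts}

Throughout, $d\in\mathbb N$ and $\Omega\subseteq\R^d$ is bounded and open. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ or $L^p(\Omega)^d$, and equip $W^{1,p}(\Omega)$ with the norm $\|v\|_p+\|\nabla v\|_p$. For $p\in(1,\infty)$, this space and its closed subspaces are reflexive, and $pp'=p+p'\ge4$. We use two textbook results.

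\paragraph{Young's inequality.} If $s,t\ge0$ and $\alpha,\beta>0$ with $\alpha+\beta=1$, then $s^\alpha t^\beta\le\alpha s+\beta t$.

\paragraph{The direct method.} A convex, continuous functional on a reflexive Banach space attains its minimum if its sublevel sets are bounded, cf.\ \cite[Corollary~3.23]{Bre11}.

\subsection{The Bregman divergence}

The function $a\mapsto\frac1p|a|^p$ is convex and $C^1$ on $\R^d$, with gradient $A(a)\coloneqq|a|^{p-2}a$, where $A(0)\coloneqq0$. Its \emph{Bregman divergence} is
\begin{equation}\label{eq:bregman}
B(a,b)\coloneqq\frac1p|a|^p-\frac1p|b|^p-A(b)\cdot(a-b)=\frac1p|a|^p+\frac1{p'}|b|^p-A(b)\cdot a .
\end{equation}

\section{The Two-Sided Energy Estimate}\label{sec:main}

We first state the theorem and draw the C\'ea type lemma from it. The proof occupies the second half of the section.

\begin{theorem}\label{thm:main}
Let $p\in(1,\infty)$ and $f\in W^{1,p}(\Omega)^*$. Suppose that $U$ is a closed subspace of $W^{1,p}(\Omega)$ and that, for some $c_{\mathrm P}>0$,
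\begin{equation}\label{eq:poincare}
\|v\|_p\le c_{\mathrm P}\|\nabla v\|_p\quad\text{for all }v\in U.
\end{equation}
Then the energy \eqref{eq:energy} has the following properties.
\begin{itemize}
\item[\textup{\textbf{(i)}}] It has exactly one minimizer $u^*$ in $U$.
\item[\textup{\textbf{(ii)}}] Every $v\in U$ satisfies
\[
\frac1{pp'}\,\rho_F^2(v,u^*)\le E(v)-E(u^*)\le2\,\rho_F^2(v,u^*).
\]
\end{itemize}
In particular, \eqref{eq:KZ} holds with $c(p)=pp'=p^2/(p-1)$, which is continuous in $p$ and independent of $d$.
\end{theorem}

\begin{remark}\label{rmk:neumann}
The proof of (ii) uses only that $u^*$ minimizes $E$ over a linear space. Hence (ii) and the next corollary also hold for every solution of the pure Neumann problem, where $U=W^{1,p}(\Omega)$.
\end{remark}

\begin{corollary}[C\'ea Type Lemma]\label{cor:cea}
In the setting of Theorem~\ref{thm:main}, let $M\subseteq U$ be any set, let $v\in M$ and put $\delta\coloneqq E(v)-\inf_ME$. Then
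\[
\rho_F^2(v,u^*)\le pp'\Big(\delta+2\inf_{w\in M}\rho_F^2(w,u^*)\Big).
\]
\end{corollary}

\begin{proof}
As in \cite[Corollary~12]{KZ22}, write $E(v)-E(u^*)=\delta+\inf_{w\in M}(E(w)-E(u^*))$. Apply the lower bound in (ii) on the left and the upper bound on the right.
\end{proof}

The theorem rests on the following inequality for vectors.

\begin{lemma}[Point-wise Estimate]\label{lem:pointwise}
For all $p\in(1,\infty)$ and $a,b\in\R^d$,
\[
\frac1{pp'}\,|F(a)-F(b)|^2\le B(a,b)\le2\,|F(a)-F(b)|^2 .
\]
\end{lemma}

\begin{proof}
Put $\alpha\coloneqq1/p$ and $\beta\coloneqq1/p'$, so that $\alpha+\beta=1$. Let $s$ and $t$ be the lengths of $X\coloneqq F(a)$ and $Y\coloneqq F(b)$. Let $\gamma\in[-1,1]$ be the cosine of the angle between $a$ and $b$, with $\gamma\coloneqq0$ if one of them vanishes. The geometric means
\[
g\coloneqq s^\alpha t^\beta,\qquad h\coloneqq s^\beta t^\alpha
\]
lie between $s$ and $t$. They satisfy $g^2=|a||b|^{p-1}$, $h^2=|a|^{p-1}|b|$ and $gh=st$. Thus, by \eqref{eq:bregman},
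\[
B(a,b)=\alpha s^2+\beta t^2-\gamma g^2,\qquad
B(b,a)=\beta s^2+\alpha t^2-\gamma h^2,\qquad
|X-Y|^2=s^2+t^2-2\gamma gh .
\]

\textbf{Lower bound.} The identity $\alpha|X|^2+\beta|Y|^2=\alpha\beta|X-Y|^2+|\alpha X+\beta Y|^2$ gives
\[
B(a,b)-\alpha\beta|X-Y|^2=|\alpha X+\beta Y|^2-\gamma g^2 .
\]
This is non-negative if $\gamma\le0$. It is also non-negative if $0<\gamma\le1$, since then, by Young's inequality,
\[
|\alpha X+\beta Y|^2=\alpha^2s^2+\beta^2t^2+2\gamma\alpha\beta st\ge\gamma(\alpha s+\beta t)^2\ge\gamma g^2 .
\]

\textbf{Upper bound.} We have $B(b,a)\ge0$ by the lower bound, and $|g-h|\le|s-t|\le|X-Y|$. Hence
\[
B(a,b)\le B(a,b)+B(b,a)=|X-Y|^2-\gamma(g-h)^2\le2\,|X-Y|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{ad (i), existence.} The energy is convex and continuous. By \eqref{eq:poincare},
\[
E(v)\ge\tfrac1p\|\nabla v\|_p^p-(1+c_{\mathrm P})\|f\|_{W^{1,p}(\Omega)^*}\|\nabla v\|_p\quad\text{for all }v\in U,
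\]
so its sublevel sets in $U$ are bounded. The direct method provides a minimizer $u^*$.

\textbf{ad (ii).} Let $v\in U$ and $w\coloneqq v-u^*$. The function $\tau\mapsto E(u^*+\tau w)$ is minimal at $\tau=0$. We may differentiate it under the integral sign, since for $|\tau|\le1$ the derivative of the integrand is bounded in modulus by $(|\nabla u^*|+|\nabla w|)^p\in L^1(\Omega)$. This gives $\langle f,w\rangle=\int_\Omega A(\nabla u^*)\cdot\nabla w\dx$, and therefore
\[
E(v)-E(u^*)=\int_\Omega B(\nabla v,\nabla u^*)\dx .
\]
Now apply Lemma~\ref{lem:pointwise} to the integrand.

\textbf{ad (i), uniqueness.} If $v$ is another minimizer, then $F(\nabla v)=F(\nabla u^*)$ a.e.\ by (ii). As $F$ is injective, $\nabla v=\nabla u^*$ a.e., and \eqref{eq:poincare} gives $v=u^*$.
\end{proof}

\begin{remark}[Size of the Constants]
Take $U=\{x\mapsto a\cdot x\mid a\in\R^d\}$ and $\langle f,v\rangle=\int_\Omega A(b)\cdot\nabla v\dx$. Then $u^*(x)=b\cdot x$, so the best constants in Theorem~\ref{thm:main} are those of Lemma~\ref{lem:pointwise}. The cases $b=0$ and $a=0$ show that the lower constant cannot exceed $\min\{1/p,1/p'\}$. Ours is thus optimal up to the factor $\min\{p,p'\}\le2$, which tends to $1$ as $p\to1$ and as $p\to\infty$. For $\gamma=-1$, $s=1/p$ and $t=1$, we have
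\[
\frac{B(a,b)}{|F(a)-F(b)|^2}\ge\frac{1/p'+p^{-2/p}}{(1+1/p)^2}\to2\qquad(p\to\infty).
\]
So $2$ is the smallest upper constant that is valid for all $p$.
\end{remark}

\section{Boundary Penalty}\label{sec:penalty}

In this section, $\Omega$ is a bounded Lipschitz domain, $p\in(1,\infty)$, $f\in L^{p'}(\Omega)$, and $u^*$ minimizes $E$ over $W^{1,p}_0(\Omega)$. For $\lambda>0$ and $v,w\in W^{1,p}(\Omega)$, set
\[
E_\lambda(v)\coloneqq E(v)+\frac\lambda p\|v\|_{L^p(\partial\Omega)}^p,\qquad
\rho_{F,\lambda}^2(v,w)\coloneqq\rho_F^2(v,w)+\lambda\|F(v)-F(w)\|_{L^2(\partial\Omega)}^2 .
\]
By Friedrichs' inequality $\|v\|_p\le C(\|\nabla v\|_p+\|v\|_{L^p(\partial\Omega)})$ and the direct method, $E_\lambda$ has a minimizer $u_\lambda^*$ in $W^{1,p}(\Omega)$. As in \cite{KZ22}, we assume that the normal flux $z\coloneqq A(\nabla u^*)\cdot n$ belongs to $L^{p'}(\partial\Omega)$. This means that
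\begin{equation}\label{eq:flux}
\int_\Omega A(\nabla u^*)\cdot\nabla w\dx-\int_\Omega fw\dx=\int_{\partial\Omega}zw\ds\quad\text{for all }w\in W^{1,p}(\Omega).
\end{equation}
Up to the constants, the next result is \cite[Theorem~15]{KZ22}, with the penalty error $\lambda^{-1/p}$ improved to $\lambda^{-1/(p-1)}$.

\begin{theorem}[Boundary Penalty]
Let $v\in M\subseteq W^{1,p}(\Omega)$ and $\delta_\lambda\coloneqq E_\lambda(v)-\inf_ME_\lambda$. Then
\[
\frac1{pp'}\rho_F^2(v,u^*)+\frac{\lambda}{2p}\|v\|_{L^p(\partial\Omega)}^p
\le\delta_\lambda+2\inf_{w\in M}\rho_{F,\lambda}^2(w,u_\lambda^*)+\frac1{p'}\Big(\frac2\lambda\Big)^{\frac1{p-1}}\|z\|_{L^{p'}(\partial\Omega)}^{p'} .
\]
\end{theorem}

\begin{proof}
Differentiating $E_\lambda$ at $u_\lambda^*$ as in the proof of Theorem~\ref{thm:main}, we obtain for every $w\in M$
\[
E_\lambda(w)-E_\lambda(u_\lambda^*)=\int_\Omega B(\nabla w,\nabla u_\lambda^*)\dx+\lambda\int_{\partial\Omega}B(w,u_\lambda^*)\ds\le2\rho_{F,\lambda}^2(w,u_\lambda^*).
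\]
On the boundary, Lemma~\ref{lem:pointwise} was used with $d=1$. Since $E_\lambda(u_\lambda^*)\le E_\lambda(u^*)$, it follows that
\[
E_\lambda(v)-E_\lambda(u^*)\le\delta_\lambda+2\inf_{w\in M}\rho_{F,\lambda}^2(w,u_\lambda^*).
\]
By \eqref{eq:flux} with $w=v-u^*$, the left-hand side equals
\[
\int_\Omega B(\nabla v,\nabla u^*)\dx+\int_{\partial\Omega}\Big(\frac\lambda p|v|^p+zv\Big)\ds .
\]
Bound the first integral from below by Lemma~\ref{lem:pointwise}, and the second by Young's inequality in the form $|zv|\le\frac{\lambda}{2p}|v|^p+\frac1{p'}(2/\lambda)^{1/(p-1)}|z|^{p'}$.
\end{proof}

\section{Parametric Problems}\label{sec:parametric}

Since Lemma~\ref{lem:pointwise} is point-wise and explicit in $p$, the exponent, the domain and the right-hand side may all vary together. Let $Q\subseteq\R^N\times\R^d$ be bounded and open. Let $\cP$ be its projection to $\R^N$, and let $\Omega(\xi)\coloneqq\{x\mid(\xi,x)\in Q\}$ for $\xi\in\cP$. Let $p\colon\cP\to[p^-,p^+]\subset(1,\infty)$ be measurable, and put $\kappa\coloneqq p^++(p^-)'$. Then $p(\xi)p(\xi)'\le\kappa$ for all $\xi$.

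The space $L^{p(\cdot)}(Q)$ consists of the measurable functions $\bv$ with finite modular $\int_Q|\bv|^{p(\xi)}\dx\dxi$. It is a reflexive Banach space, in which a sequence is bounded, or tends to zero, exactly if its modulars do, cf.\ \cite[Chapter~3]{DHHR11}.

Let $U(\xi)\subseteq W^{1,p(\xi)}(\Omega(\xi))$ be closed subspaces that satisfy \eqref{eq:poincare} with a common constant $c_{\mathrm P}$. Let $\bff\in L^{p'(\cdot)}(Q)$. Denote by $E_\xi$ and $\rho_\xi^2$ the quantities \eqref{eq:energy} and \eqref{eq:natural} for the data $\Omega(\xi)$, $p(\xi)$ and $\bff(\xi,\cdot)$. Define
\begin{gather*}
\cU\coloneqq\big\{\bv\in L^{p(\cdot)}(Q)\;\big|\;\bv(\xi,\cdot)\in U(\xi)\text{ for a.e. }\xi,\ \nabla_x\bv\in L^{p(\cdot)}(Q)^d\big\},\\
\cE(\bv)\coloneqq\int_\cP E_\xi(\bv(\xi,\cdot))\dxi,\qquad
\brho^2(\bv,\bu)\coloneqq\int_\cP\rho_\xi^2(\bv(\xi,\cdot),\bu(\xi,\cdot))\dxi .
\end{gather*}
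The Dirichlet spaces $U(\xi)=W_0^{1,p(\xi)}(\Omega(\xi))$ are admissible with $c_{\mathrm P}=\operatorname{diam}Q$. For this choice, the next result contains Proposition~16, Corollary~19 and Proposition~20 of \cite{KZ22}.

\begin{proposition}[Variable Exponents, Domains and Right-Hand Sides]\label{prop:parametric}
In this setting, the following hold.
\begin{itemize}
\item[\textup{\textbf{(i)}}] $\cE$ has exactly one minimizer $\bu^*$ in $\cU$.
\item[\textup{\textbf{(ii)}}] Every $\bv\in\cU$ satisfies $\kappa^{-1}\brho^2(\bv,\bu^*)\le\cE(\bv)-\cE(\bu^*)\le2\brho^2(\bv,\bu^*)$. Consequently, if $\bv\in M\subseteq\cU$, then
\[
\brho^2(\bv,\bu^*)\le\kappa\Big(\cE(\bv)-\inf_M\cE+2\inf_{\boldsymbol w\in M}\brho^2(\boldsymbol w,\bu^*)\Big).
\]
\item[\textup{\textbf{(iii)}}] Suppose that there are $\bpsi_k\in\cU$, $k\in\mathbb N$, whose slices $\bpsi_k(\xi,\cdot)$ are dense in $U(\xi)$ for a.e.\ $\xi$. This is the case for the Dirichlet spaces. Then, for a.e.\ $\xi$, the slice $\bu^*(\xi,\cdot)$ is the minimizer of $E_\xi$ over $U(\xi)$, and so satisfies \eqref{eq:main} with $p=p(\xi)$.
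\end{itemize}
\end{proposition}

\begin{proof}
\textbf{ad (i).} The map $\bv\mapsto(\bv,\nabla_x\bv)$ identifies $\cU$ with a subspace of $L^{p(\cdot)}(Q)^{1+d}$. By Fubini's theorem, a convergent sequence in the latter space has a subsequence whose slices converge in $L^{p(\xi)}(\Omega(\xi))^{1+d}$ for a.e.\ $\xi$. As each $U(\xi)$ is closed, $\cU$ is closed, hence reflexive. For $\bv\in\cU$ and $\varepsilon\in(0,1]$, \eqref{eq:poincare} and Young's inequality give
\[
\int_Q|\bv|^{p(\xi)}\le(1+c_{\mathrm P})^{p^+}\int_Q|\nabla_x\bv|^{p(\xi)},\qquad
|\bff\bv|\le\varepsilon|\bv|^{p(\xi)}+\varepsilon^{-\frac1{p^--1}}|\bff|^{p(\xi)'} .
\]
For small $\varepsilon$, this yields $\cE(\bv)\ge\frac1{2p^+}\int_Q|\nabla_x\bv|^{p(\xi)}-C$ with $C$ independent of $\bv$. So the convex, continuous functional $\cE$ has bounded sublevel sets, and a minimizer exists. Uniqueness follows from (ii) as before.

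\textbf{ad (ii).} Differentiating $\tau\mapsto\cE(\bu^*+\tau(\bv-\bu^*))$ at $0$, as in the proof of Theorem~\ref{thm:main}, gives
\[
\cE(\bv)-\cE(\bu^*)=\int_QB(\nabla_x\bv,\nabla_x\bu^*)\dx\dxi,
\]
where $B$ is formed with the exponent $p(\xi)$. Apply Lemma~\ref{lem:pointwise}, and then argue as in Corollary~\ref{cor:cea}.

\textbf{ad (iii).} We use the usual argument for exchanging infimum and integral. Let $S_k$ be the measurable set of those $\xi$ with $E_\xi(\bpsi_k(\xi,\cdot))<E_\xi(\bu^*(\xi,\cdot))$. Replacing $\bu^*$ by $\bpsi_k$ for $\xi\in S_k$ produces an element of $\cU$, which would have smaller energy if $S_k$ had positive measure. So $\bigcup_kS_k$ is a null set, and the claim follows from density and the continuity of $E_\xi$.

For the Dirichlet spaces, choose $(\bpsi_k)$ dense in $C_c^\infty(Q)$ with respect to the $C^1$-norm. As $Q$ is open, every function in $C_c^\infty(\Omega(\xi))$ is a slice of a function in $C_c^\infty(Q)$. Hence the slices of the $\bpsi_k$ are dense in $W_0^{1,p(\xi)}(\Omega(\xi))$ for every $\xi$.
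\end{proof}

\section{Error Decay Rates}\label{sec:rates}

Approximation results for networks are stated in Sobolev norms, so we finally translate Corollary~\ref{cor:cea} into these norms. The use of H\"older's inequality follows \cite[Lemma~23]{KZ22}.

\begin{theorem}\label{thm:rates}
Let $p\in(1,\infty)$, let $u^*$ minimize $E$ over a subspace $U$ of $W^{1,p}(\Omega)$, and let $M\subseteq U$. Suppose that $\|\nabla u^*\|_p\le K$ and $\|\nabla w-\nabla u^*\|_p\le K\varepsilon$ for some $w\in M$, $K>0$ and $\varepsilon\in(0,1]$. Then every $v\in M$ satisfies, with $\delta\coloneqq E(v)-\inf_ME$ and $c$ depending only on $p$,
\[
\|\nabla v-\nabla u^*\|_p\le c\cdot
\begin{cases}
\delta^{1/p}+K\varepsilon^{2/p}&\text{if }p\ge2,\\
\delta^{1/p}+K^{1-p/2}\delta^{1/2}+K\varepsilon^{p/2}&\text{if }p<2.
\end{cases}
\]
\end{theorem}

\begin{proof}
We first check the well-known fact that, for $m\coloneqq\max\{|a|,|b|\}>0$,
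\begin{equation}\label{eq:sobolev}
\tfrac14\,m^{p-2}|a-b|^2\le|F(a)-F(b)|^2\le\max\big\{4,\tfrac{p^2}4\big\}\,m^{p-2}|a-b|^2 .
\end{equation}
By symmetry and scaling, let $|a|=1$ and $|b|=r\le1$. All three terms are affine in the cosine $\gamma$, so it suffices to consider $\gamma=\pm1$. These cases hold because $1-r^{p/2}$ lies between $1-r$ and $\frac p2(1-r)$, by Bernoulli's inequality, and because $(1+r^{p/2})/(1+r)\in[\frac12,2]$.

Put $e\coloneqq\|\nabla v-\nabla u^*\|_p$. We combine \eqref{eq:sobolev} with $\frac12|a-b|\le m\le|b|+|a-b|$ and H\"older's inequality.

\textbf{ad $p\ge2$.} We obtain $e^p\le2^p\rho_F^2(v,u^*)$ and $\rho_F^2(w,u^*)\le c(2K)^{p-2}(K\varepsilon)^2$. Corollary~\ref{cor:cea} and Remark~\ref{rmk:neumann} give $e^p\le c(\delta+K^p\varepsilon^2)$.

\textbf{ad $p<2$.} We obtain $e^2\le4(K+e)^{2-p}\rho_F^2(v,u^*)$ and $\rho_F^2(w,u^*)\le c(K\varepsilon)^p$. Hence $e^2\le c(K+e)^{2-p}\eta$ with $\eta\coloneqq\delta+(K\varepsilon)^p$. This gives $e\le cK^{1-p/2}\eta^{1/2}$ if $e\le K$, and $e\le c\eta^{1/p}$ otherwise. Since $\varepsilon\le\varepsilon^{p/2}$, the claim follows.
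\end{proof}

\begin{remark}[Neural Networks]
The approximation result used in \cite{KZ22} comes from \cite[Theorem~4.9]{GR21}. If $\Omega$ is a bounded Lipschitz domain and $u^*\in W^{k,p}(\Omega)$ with an integer $k\ge2$, it provides for each $n$ a $\operatorname{ReLU}^2$-network $w$ with $\mathcal O(n)$ non-zero weights such that
\[
\|w-u^*\|_{W^{1,p}(\Omega)}\le C\|u^*\|_{W^{k,p}(\Omega)}\,n^{-\frac{k-1}d},
\]
where $C\ge1$ depends only on $\Omega$, $k$ and $p$. For the Neumann problem and any class $M$ containing $w$, Theorem~\ref{thm:rates} applies with $K=C\|u^*\|_{W^{k,p}(\Omega)}$ and $\varepsilon=n^{-(k-1)/d}$. This yields the rates $\frac2p\cdot\frac{k-1}d$ for $p\ge2$ and $\frac p2\cdot\frac{k-1}d$ for $p<2$ of \cite[Theorem~24]{KZ22}.
\end{remark}

\begin{remark}[Parametric Rates]
Proposition~\ref{prop:parametric}\,(ii) holds for any minimizer of $\cE$, with or without a Poincar\'e inequality. Let $p^-\ge2$, and assume the hypotheses of Theorem~\ref{thm:rates} for $\cE$, with the spatial gradients measured in $L^{p^+}(Q)^d$. Since $m^{p(\xi)-2}\le(1+m)^{p^+-2}$, the argument for $p\ge2$ gives
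\[
\int_Q|\nabla_x\bv-\nabla_x\bu^*|^{p(\xi)}\dx\dxi\le c\,\big(\delta+(1+K)^{p^+-2}K^2\varepsilon^2\big),
\]
where $c$ depends only on $p^+$ and $|Q|$. For a constant exponent, $1+K$ can be replaced by $K$. With $\varepsilon=n^{-(k-1)/(N+d)}$, this is the rate in \cite[Theorems~27 and~28]{KZ22}.
\end{remark}

\end{document}
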